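# How much negative step size is needed to accelerate projection methods for co-coercive variational inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Han and Sun combine profitable directions with positive step sizes, and then optimize these step sizes without restricting their sign. We ask how much the sign matters. Consider methods whose steps are arbitrary linear combinations of all residuals computed so far, and let $B$ bound the total size of the negative coefficients in the first $N$ iterations. We prove that the best dimension-free worst-case residual, relative to the initial distance, is $1/\min\{N+1,\sqrt{N+1}+B\}$ up to absolute constants. The lower bound holds on a linear problem of dimension at most $N+2$, even if the coefficients are chosen with full knowledge of the problem. We also show that the method of Yan, Han and Sun takes a negative step size whenever its two directions are independent. For constant $\beta$, it converges on all problems with modulus $c$ if and only if its parameters satisfy $\theta(1-\beta/(4c))\le 1$. Otherwise it can cycle on a linear program in three variables.

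*Keywords:* Variational inequalities; Projection methods; Co-coercive mappings; Negative step sizes; Lower bounds

## 1. Introduction

Throughout, $\Omega\subseteq R^n$ is nonempty, closed and convex, and $F:\Omega\to R^n$ is co-coercive with modulus $c>0$:

$$(u-v)^T(F(u)-F(v))\ge c\|F(u)-F(v)\|^2,\quad \forall u,v\in\Omega .$$

Problem $\mathrm{VI}(F,\Omega)$ asks for $u^*\in\Omega$ with $F(u^*)^T(u-u^*)\ge0$ for all $u\in\Omega$. Its solution set $\Omega^*$ is assumed nonempty. It consists of the zeros of the residual

$$e(u,\beta)=u-P_\Omega[u-\beta F(u)],\quad \beta>0 .$$

Han and Lo [2] search along $-e(u,\beta)$. Li, Liao and Yuan [3] obtain a second direction $u-\bar u$ by projecting a trial step onto $\Omega$. Both directions are profitable, and in particular make an acute angle with $u-u^*$ for every solution $u^*$. Yan, Han and Sun [1] noticed that this property passes to

$$\eta\, e(u,\beta)+\tau(u-\bar u),\quad \eta,\tau>0, \tag{1}$$

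and built their method on it. However, their optimal pair $(\eta,\tau)$ is computed over all of $R^2$.

This raises a quantitative question. How far can positive combinations of such directions go, and how much negative step size is needed to go further? To make the question precise, we write $e(u)=e(u,2c)$ and allow every earlier residual to be reused:

$$u^{k+1}=P_\Omega\Big[u^k-\sum_{i=0}^k\lambda_{ki}\,e(u^i)\Big]. \tag{2}$$

The *negative length* of the first $N$ iterations is

$$B_N=\sum_{k=0}^{N-1}\sum_{i=0}^k\max\{-\lambda_{ki},0\}.$$

Our main result, Theorem 4.1, says that under the constraint $B_N\le B$, the best bound on $\|e(u^N)\|/\operatorname{dist}(u^0,\Omega^*)$ valid in all dimensions lies between $1/(200L)$ and $3/L$, where

$$L=\min\{N+1,\ \sqrt{N+1}+B\}. \tag{3}$$

Thus a guarantee of relative accuracy $\varepsilon$ requires either $N+1\ge(400\varepsilon)^{-2}$ or $B\ge(400\varepsilon)^{-1}$. Unlimited memory and arbitrarily large positive step sizes do not help, and neither does a negative length of order $\sqrt N$.

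The unrestricted case is known. Halpern's iteration [4] has residual $O(1/N)$ [5–7], and this is optimal [8,9]. Yoon, Ryu and Grimmer [10] describe all predetermined coefficients that attain the optimal constant. The closest earlier lower bound of order $N^{-1/2}$ that we know is due to Golowich, Pattathil and Daskalakis [11]. It concerns smooth monotone mappings and stationary methods with finite memory. Shugart and Altschuler [12] show that memoryless gradient descent-ascent needs negative step sizes in order to converge. Ma and Chen [13] bound the acceleration available from predetermined nonnegative step sizes in convex minimization. Our lower bound allows adaptive coefficients, unlimited memory and both signs, and its order is attained for every $B$.

The proof rests on a growth estimate for the polynomials generated by (2). It was suggested by Bode's sensitivity integral [14], and it uses Carleman's classical device of inserting an exponential factor into Cauchy's formula.

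We also settle the sign question for the method of [1] itself. Its step size $\tau$ is negative whenever the two directions in (1) are independent. We show that, as a result, the convergence theorem [1, Theorem 4.2] is false as stated.

Section 2 collects the known facts that we use. Section 3 describes the algorithms, and Section 4 proves the main result. Section 5 treats the method of [1], and Section 6 concludes.

## 2. Preliminaries

The projection satisfies

$$(v-P_\Omega[v])^T(w-P_\Omega[v])\le0,\quad\forall v\in R^n,\ w\in\Omega. \tag{4}$$

Co-coercivity makes $I-2cF$ nonexpansive. Hence $T(u)=u-e(u)$ is a nonexpansive map of $\Omega$ into itself, with fixed point set $\Omega^*$. Conversely, if $T$ is a matrix with $\|T\|\le1$, then $F=(I-T)/(2c)$ is co-coercive on $R^n$ with modulus $c$, and $e(u)=(I-T)u$.

**Lemma 2.1** (Lieder [6]). *Let $S:R^n\to R^n$ be nonexpansive with a fixed point $u^*$, and let $u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}S(u^k)$. Then $\|u^k-S(u^k)\|\le2\|u^0-u^*\|/(k+1)$.*

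The lemma also applies to a nonexpansive self-map $S$ of $\Omega$ with $u^0\in\Omega$, because $S\circ P_\Omega$ extends $S$ and has the same fixed points.

**Lemma 2.2** (Park and Ryu [9]). *There are a linear problem with $\Omega=R^{N+1}$ and $\Omega^*=\{0\}$, and a point $u^0\neq0$, such that every sequence (2) satisfies $\|e(u^k)\|\ge2\|u^0\|/(N+1)$ for $k\le N$.*

**Proof.** We recall the argument. In an orthonormal basis, let $Tv_j=v_{j+1}$ for $1\le j\le N$, let $Tv_{N+1}=-v_1$, and take $u^0=\sum_jv_j$. Then $e(u^0)=2v_1$, and induction gives $u^k-u^0\in\operatorname{span}\{v_1,\dots,v_k\}$. For $k\le N$, the coordinates of $e(u^k)$ therefore sum to $2$. Hence $\|e(u^k)\|\ge2/\sqrt{N+1}=2\|u^0\|/(N+1)$. □

Let $\mu$ be the probability measure $d\mu(b)=db/(\pi(1+b^2))$ on $R$. We use Poisson's formula in the following form. If a rational function $\varphi$ is bounded on the half-plane $\pm\operatorname{Re}x\ge0$, then

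$$\varphi(\pm1)=\int\varphi(\mathrm ib)\,d\mu(b). \tag{5}$$

## 3. The algorithms

The lower bound applies to the following scheme.

**Algorithm 3.1**

S0. Choose $u^0\in\Omega$, an integer $N\ge1$ and a budget $B\ge0$.

S1. For $k=0,\dots,N-1$, choose real numbers $\lambda_{k0},\dots,\lambda_{kk}$ and compute $u^{k+1}$ by (2). The only restriction on these choices is $B_N\le B$.

**Remark 3.1.** Our lower bounds use $\Omega=R^n$. There $e(u,\beta)$ and $u-\bar u$ are positive multiples of $e(u)$. So the case $B=0$ covers the methods of [1–3], as well as all positive combinations of their present and past directions.

It also covers the inertial methods (see, e.g., [15])

$$u^k=x^k+a_k(x^k-x^{k-1}),\qquad x^{k+1}=u^k+b_k(x^k-x^{k-1})-\sigma_kF(u^k),\qquad x^{-1}=x^0,$$

with arbitrary $a_k,b_k,\sigma_k\ge0$. Indeed, by induction, $x^k-x^{k+1}$ and $u^k-u^{k+1}$ are nonnegative combinations of $F(u^0),\dots,F(u^k)$. A method that evaluates $F$ at auxiliary points must list those points among its iterates, and returning from them may use negative length.

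The upper bound is attained by two classical iterations, scaled to fit the budget.

**Algorithm 3.2**

S0. Choose $u^0\in\Omega$, $N\ge1$ and $B\ge0$.

S1. If $2B\le\sqrt{N+1}$, set $u^{k+1}=u^k-\frac12e(u^k)$ for $0\le k<N$.

S2. Otherwise, let $\delta=\min\{1,2B/(N+1)\}$ and set

$$u^{k+1}=\frac{1}{k+2}u^0+\frac{k+1}{k+2}\big(u^k-\delta e(u^k)\big),\quad 0\le k<N.$$

## 4. Convergence analysis

We begin with the upper bound.

**Lemma 4.1.** *Algorithm 3.2 is an instance of Algorithm 3.1, and $\|e(u^N)\|\le3\operatorname{dist}(u^0,\Omega^*)/L$.*

**Proof.** All iterates are convex combinations of points of $\Omega$, so the projection in (2) is inactive. Let $u^*$ be the solution nearest to $u^0$, and let $R=\|u^0-u^*\|$.

In S1 we have $B_N=0$ and $u^{k+1}=\frac12(u^k+T(u^k))$. Thus $\|e(u^k)\|$ is nonincreasing, and

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\tfrac14\|e(u^k)\|^2.$$

Hence $\|e(u^N)\|\le2R/\sqrt{N+1}\le3R/L$.

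In S2, induction gives $u^k-u^0=-\frac{\delta}{k+1}\sum_{i<k}(i+1)e(u^i)$. Therefore (2) holds with

$$\lambda_{kk}=\frac{\delta(k+1)}{k+2},\qquad\lambda_{ki}=-\frac{\delta(i+1)}{(k+1)(k+2)}\quad(i<k).$$

Step $k$ uses negative length $\delta k/(2k+4)<\delta/2$, so $B_N\le B$. Lemma 2.1, applied to $S=I-\delta e$, gives $\|e(u^N)\|\le R\max\{2/(N+1),1/B\}$. This is at most $3R/L$, because $L\le N+1$ and $L\le3B$. □

For the lower bound, we associate with any coefficients $\lambda_{ki}$ the polynomials

$$p_0=1,\qquad p_{k+1}(w)=p_k(w)+w\sum_{i=0}^k\lambda_{ki}\,p_i(w). \tag{6}$$

If $\Omega=R^n$ and $T$ is linear, then $u^k=p_k(T-I)u^0$, however the coefficients were selected. For complex $y$, define

$$A(y)=\max\{2,\ |\operatorname{Re}y|,\ \sqrt2\,|\operatorname{Im}y|\}.$$

The next lemma is the key estimate. Its point is that $A(y)=\operatorname{Re}y$ on a whole truncated sector.

**Lemma 4.2.** *Suppose that all $\lambda_{ki}\ge0$. Then, for every $w_0>0$ and every complex $y$,*

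$$|p_k(w_0y)|\le p_k(w_0)^{A(y)}.$$

**Proof.** Write $A=A(y)$, and note that $|y|^2\le\frac32A^2$. Build $p_k$ from $p_0$ by adding the nonzero terms $w\lambda_{ji}p_i(w)$ of (6) one at a time, in order of increasing $j$. At $w=w_0$, the partial sums increase from $1$ to $p_k(w_0)$. Assign to each of them the corresponding partial sum at $w=w_0y$, and interpolate linearly.

This defines a continuous, piecewise affine function $Y$ on $[1,p_k(w_0)]$ with $Y(p_i(w_0))=p_i(w_0y)$. On each piece,

$$Y'=y\,Y(\xi)/\xi, \tag{7}$$

where $\xi=p_i(w_0)$ is at most the left endpoint of that piece.

Let $K=\max_X|Y(X)|/X^A$, and suppose that $K>1$. The maximum is then attained at some $X>1$. Let $\xi<X$ be the number in (7) for the piece immediately to the left of $X$, and put

$$\omega=Y(\xi)/Y(X),\qquad\sigma=(\xi/X)^{A/2}\in(0,1).$$

By (7), $|Y'(t)|\le|y|Kt^{A-1}$ almost everywhere. Integrating from $\xi$ to $X$, and using $|Y(X)|=KX^A$ and $|Y(\xi)|\le K\xi^A$, we obtain

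$$|1-\omega|^2\le\tfrac32(1-\sigma^2)^2,\qquad|\omega|\le\sigma^2.$$

Since $|1-\omega|^2=(1-|\omega|)^2+2(|\omega|-\operatorname{Re}\omega)$, it follows that $|\omega|-\operatorname{Re}\omega\le\frac14(1-\sigma^2)^2$. Hence

$$(\operatorname{Im}\omega)^2=(|\omega|-\operatorname{Re}\omega)(|\omega|+\operatorname{Re}\omega)\le\tfrac12\sigma^2(1-\sigma^2)^2 .$$

Consequently,

$$\operatorname{Re}(y\omega)\le A\sigma^2+\tfrac12A\sigma(1-\sigma^2)=A\sigma\big(1-\tfrac12(1-\sigma)^2\big)<A\sigma\le A\xi/X,$$

where the last inequality uses $A\ge2$.

The left derivative of $\log|Y(t)|-A\log t$ at $t=X$ equals $\operatorname{Re}(y\omega)/\xi-A/X$, which is therefore negative. This contradicts the maximality at $X$. So $K\le1$. □

We now admit negative coefficients. Write $\lambda_{ki}=\lambda_{ki}^+-\lambda_{ki}^-$ for the decomposition into positive and negative parts.

**Lemma 4.3.** *Let $B_N\le B$ and $w_0>0$. Define $X_0=1$ and $X_{k+1}=X_k+w_0\sum_{i\le k}\lambda_{ki}^+X_i$. Then, for $k\le N$ and every complex $y$,*

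$$|p_k(w_0y)|\le X_k^{A(y)}\exp(w_0B|y|), \tag{8}$$

$$p_k(w_0)\ge\big(2-\exp(w_0B)\big)X_k. \tag{9}$$

**Proof.** Let $G_{kj}=0$ for $k<j$, let $G_{jj}=1$, and let

$$G_{k+1,j}(w)=G_{kj}(w)+w\sum_{i\le k}\lambda_{ki}^+G_{ij}(w),\quad k\ge j.$$

By linearity of (6),

$$p_k(w)=G_{k0}(w)-w\sum_{j<k}G_{k,j+1}(w)\sum_{i\le j}\lambda_{ji}^-\,p_i(w). \tag{10}$$

Induction on $k$ gives $G_{k0}(w_0)=X_k$ and $0\le G_{kj}(w_0)\le X_k/X_j$. For fixed $j$, the sequence $(G_{kj})_{k\ge j}$ has the form (6) with nonnegative coefficients. So Lemma 4.2 gives, for $w=w_0y$ and $A=A(y)$,

$$|G_{kj}(w)|\le(X_k/X_j)^{A}. \tag{11}$$

Put $\nu_j=\sum_i\lambda_{ji}^-$ and $m_k=\max_{i\le k}|p_i(w)|/X_i^A$. Since $X_k$ is nondecreasing, (10) and (11) yield $m_k\le1+|w|\sum_{j<k}\nu_jm_j$. By induction,

$$1+|w|\sum_{j<k}\nu_jm_j\le\prod_{j<k}(1+|w|\nu_j)\le\exp(|w|B).$$

This proves (8).

At $w=w_0$, inequality (11) also holds with $A=1$. The same argument then bounds the modulus of the last term of (10) by $(\exp(w_0B)-1)X_k$, which proves (9). □

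We next construct the test problem. Set

$$s=\frac1{16(\sqrt{N+1}+B)},\qquad r=\frac{1-s}{1+s},\qquad z(x)=\frac{1+sx}{1-sx}.$$

On $R^{N+2}$, with orthonormal basis $v_0,\dots,v_{N+1}$, define

$$Tv_0=rv_0+\sqrt{1-r^2}\,v_1,\qquad Tv_j=v_{j+1}\ \ (1\le j\le N),\qquad Tv_{N+1}=0. \tag{12}$$

The nonzero columns of $T$ are orthonormal, and its eigenvalues are $r$ and $0$. Thus $F=(I-T)/(2c)$ is co-coercive with modulus $c$, and $\Omega^*=\{0\}$ for $\Omega=R^{N+2}$.

**Lemma 4.4.** *For every real polynomial $q$ of degree at most $N+1$,*

$$\|q(T)v_0\|^2=\int|q(z(\mathrm ib))|^2\,d\mu(b).$$

**Proof.** The matrix $T$ is isometric on $\operatorname{span}\{v_0,\dots,v_N\}$, and $T^jv_0\in\operatorname{span}\{v_0,\dots,v_j\}$. So, for $0\le i\le j\le N+1$,

$$(T^iv_0)^T(T^jv_0)=v_0^TT^{j-i}v_0=r^{j-i}.$$

On the other hand, $|z(\mathrm ib)|=1$, and (5) gives $\int z(\mathrm ib)^m\,d\mu(b)=z(-1)^m=r^m$ for $m\ge0$. Expanding both sides of the claimed identity completes the proof. □

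**Lemma 4.5.** *On problem (12) with $u^0=v_0$, every run of Algorithm 3.1 satisfies*

$$\|e(u^k)\|\ge\frac1{200(\sqrt{N+1}+B)},\quad0\le k\le N.$$

**Proof.** Fix $k$, and define

$$w_0=z(1)-1=\frac{2s}{1-s},\qquad y(x)=\frac{z(x)-1}{w_0}=\frac{(1-s)x}{1-sx},\qquad g(x)=y(x)\,p_k(w_0y(x)).$$

Put $\rho=\|e(u^k)\|/w_0$. Lemma 4.4 and the Cauchy–Schwarz inequality give

$$\int|g(\mathrm ib)|\,d\mu(b)\le\rho. \tag{13}$$

Since $w_0\ge2s$, it suffices to prove that $\rho\ge1/25$. Suppose instead that $\rho<1/25$.

*Step 1: the value at $x=1$.* We have $s\le1/16$ and $w_0B\le2/15$. By (9),

$$g(1)=p_k(w_0)\ge0.85X_k. \tag{14}$$

The function $g\,z^{-(N+1)}$ is a polynomial in $1/z$, so it is bounded on the right half-plane. By (5) and (13), $g(1)\le z(1)^{N+1}\rho$. Together with (14), this gives $X_k\le z(1)^{N+1}$. Thus $\ell=\log X_k$ satisfies

$$0\le4\ell s\le4(N+1)w_0s=\frac{8(N+1)s^2}{1-s}\le\frac1{30}. \tag{15}$$

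*Step 2: an estimate on a contour.* Write $x=a+\mathrm ib$, and let

$$\Sigma=\{x:\ a\ge2,\ |b|\le a/\sqrt2\}.$$

Its boundary $\Gamma$ consists of a vertical segment of length $2\sqrt2$ and two rays. On $\Gamma$ we have

$$A(x)=a,\qquad|x-1|\le|x|\le\sqrt{3/2}\,a,\qquad|1-sx|\ge1/\sqrt3 .$$

On the segment, the last inequality follows from $1-2s\ge7/8$. On the rays, it holds because the lines $b=\pm a/\sqrt2$ lie at distance $1/\sqrt3$ from the point $1$.

It follows that

$$|y(x)|\le\sqrt3\,|x|\le\frac{3a}{\sqrt2},\qquad|y(x)-x|=\frac{s|x||x-1|}{|1-sx|}\le\frac{3\sqrt3}{2}sa^2 .$$

Since $A$ is Lipschitz with constant $\sqrt2$, we get $A(y(x))\le a+4sa^2$. Also $w_0B|y(x)|\le0.3a$. Therefore (8) and (15) give

$$|g(x)\exp(-\ell x)|\le\sqrt3\,|x|\exp\big(a^2/30+0.3a\big),\quad x\in\Gamma. \tag{16}$$

Define

$$h(x)=g(x)\exp\big(-\ell x-2x+x^3/60\big).$$

On the imaginary axis, $|h|=|g|$. On the segment, $a=2$ and $\operatorname{Re}x^3\le8$. On the rays, $\operatorname{Re}x^3=-a^3/2$, and we use $a^2/30-a^3/120\le a/30$. Hence (16) gives

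$$|h(x)|\le\sqrt3\,|x|\cdot\begin{cases}\exp(-3)&\text{on the segment},\\ \exp(-5a/3)&\text{on the rays}.\end{cases} \tag{17}$$

*Step 3: Cauchy's formula.* Let $D=\{x:a>0\}\setminus\Sigma$. The only possible pole of $g$ is $1/s$, which lies in the interior of $\Sigma$, and $g$ has a finite limit at infinity. Moreover, $\operatorname{Re}x^3\le0$ at all points of $\bar D$ of large modulus. So $h$ is analytic and bounded on $\bar D$.

We apply the residue theorem on $D\cap\{|x|<R\}$ and let $R\to\infty$. The circular arcs contribute $O(1/R)$, so

$$h(1)=\frac1{2\pi\mathrm i}\int_{\partial D}\frac{2h(x)}{x^2-1}\,dx .$$

By (13), the imaginary axis contributes at most $\rho$ in modulus. On $\Gamma$ we have $|x|\ge2$, so $|x|/|x^2-1|\le2/3$. By (17), the contribution of $\Gamma$ is at most

$$\frac{2}{\sqrt3\,\pi}\Big(2\sqrt2\exp(-3)+\sqrt6\cdot\frac35\exp(-10/3)\Big)<0.072 .$$

But (14) gives $h(1)\ge0.85\exp(-2)>0.115$. Thus $\rho>0.043>1/25$, a contradiction. □

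Together, these lemmas answer the question of Section 1.

**Theorem 4.1.** *Let $c>0$, $N\ge1$ and $B\ge0$, and let $L$ be given by (3).*

(a) *There are a linear co-coercive problem with modulus $c$ and $\Omega=R^n$, $n\le N+2$, and a point $u^0\notin\Omega^*$, such that every choice of coefficients in (2) with $B_N\le B$ gives*

$$\min_{0\le k\le N}\|e(u^k)\|\ge\frac{\operatorname{dist}(u^0,\Omega^*)}{200L}.$$

(b) *On every co-coercive problem with modulus $c$ and $\Omega^*\ne\emptyset$, Algorithm 3.2 has $B_N\le B$ and*

$$\|e(u^N)\|\le\frac{3\operatorname{dist}(u^0,\Omega^*)}{L}.$$

**Proof.** For (a), use Lemma 2.2 if $L=N+1$, and Lemma 4.5 otherwise. Part (b) is Lemma 4.1. □

**Remark 4.1.** Suppose instead that each iteration may use negative length at most $\delta/2$, where $0<\delta\le1$. Then the optimal dimension-free order is $1/(\sqrt N+\delta N)$. The lower bound is part (a) with $B=\delta N/2$. The upper bound is attained by the better of S1 and S2, the latter run with this $\delta$.

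## 5. Exact results for the two-direction method

We first recall Algorithm 3.1 of [1], which we call the YHS method. Its parameters are $\theta,\gamma\in(0,2)$ and $\beta_k\in[\beta_l,\beta_u]\subset(0,4c)$. At a point $u=u^k\notin\Omega^*$, with $\beta=\beta_k$, put

$$\alpha=1-\frac{\beta}{4c},\qquad t=\theta\alpha,\qquad e=e(u,\beta),\qquad\bar u=P_\Omega[u-te],\qquad d=u-\bar u .$$

The pair $(\eta^*,\tau^*)$ maximizes

$$\Phi(\eta,\tau)=2\eta\alpha\|e\|^2+2\tau\big(\|d\|^2+t\alpha\|e\|^2-te^Td\big)-\|\eta e+\tau d\|^2$$

over $R^2$. If $e$ and $d$ are dependent, one sets $\eta^*=0$ and maximizes over $\tau$ alone. The next iterate is

$$u^{k+1}=P_\Omega[u+\gamma(v-u)],\qquad v=u-\eta^*e-\tau^*d .$$

**Lemma 5.1.** *Suppose that $e$ and $d$ are independent, and let $q=u-te-\bar u$. Then*

$$e^T(u-v)=\alpha\|e\|^2,\qquad q^T(v-\bar u)=0, \tag{18}$$

*and $\tau^*<0$.*

**Proof.** The stationarity conditions for $\Phi$ are

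$$e^T(u-v)=\alpha\|e\|^2,\qquad d^T(u-v)=\|d\|^2+t\alpha\|e\|^2-te^Td .$$

Subtracting $t$ times the first from the second gives (18). Solving them for $\tau^*$ gives

$$\tau^*=\frac{\|e\|^2\,q^T(u-\alpha e-\bar u)}{\|e\|^2\|d\|^2-(e^Td)^2}.$$

Both $u$ and $u-e$ lie in $\Omega$. By (4), the numbers $q^Td$ and $q^T(d-e)$ are therefore nonpositive. They cannot both vanish, since $q=d-te$ is a nonzero vector in $\operatorname{span}\{e,d\}$. Hence

$$q^T(u-\alpha e-\bar u)=(1-\alpha)q^Td+\alpha q^T(d-e)<0 .$$

This gives $\tau^*<0$. □

The proof of the descent estimate [1, Lemma 4.5] multiplies an inequality by $\tau$, and so requires $\tau\ge0$. The next theorem shows that this gap cannot be filled.

**Theorem 5.1.** *Fix $c>0$, $\theta,\gamma\in(0,2)$ and $[\beta_l,\beta_u]\subset(0,4c)$.*

(a) *If $\theta(1-\beta_l/(4c))\le1$, the YHS method reduces to $u^{k+1}=P_\Omega[u^k-\gamma\alpha e]$. It converges on every co-coercive problem with modulus $c$ and $\Omega^*\neq\emptyset$.*

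(b) *If $\theta(1-\beta_u/(4c))>1$, there are a tetrahedron $\Omega\subset R^3$, a constant mapping $F$ and a starting point such that the iterates alternate between two vertices that are not solutions. This holds for every choice of $\beta_k\in[\beta_l,\beta_u]$.*

*In particular, for constant $\beta$ the method converges on all such problems if and only if $\theta(1-\beta/(4c))\le1$.*

**Proof.** (a) Here $t\le1$, so $u-te\in\Omega$ and $d=te$. Thus $\eta^*=0$ and $\tau^*=\alpha/t$, which gives the stated iteration, of the type studied in [2]. By [1, Lemma 2.4], $(u-u^*)^Te\ge\alpha\|e\|^2$ for every $u^*\in\Omega^*$. Hence

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\Big(1-\frac{\beta_u}{4c}\Big)^2\|e(u^k,\beta_k)\|^2 .$$

Since $\beta_k\ge\beta_l>0$, this inequality implies convergence to a solution [1, Theorem 2.1].

(b) Choose $\delta>0$ such that $\delta<t-1$ and $\delta<\gamma(1-\alpha)/2$ for all $\beta\in[\beta_l,\beta_u]$. Note that $\delta<1$. For $h\ge0$, let $\Omega_h$ be the convex hull of

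$$0,\qquad a_1=(1,0,h),\qquad a_2=(0,1,h),\qquad a_3=(-\delta,-\delta,h).$$

For $h>0$, take $F\equiv(0,0,K)$ with $K\ge(1+h^2)/(\beta_lh)$. This mapping is co-coercive with every modulus, and the only solution is $0$. Since $(a_j-\beta F)^Ta_i\le0$ for $j=1,2$ and all $i$, we have $P_{\Omega_h}[a_j-\beta F]=0$. Thus $e(a_j,\beta)=a_j$ for $j=1,2$.

We compute the step from $u=a_1$ with $e=a_1$, first in the limiting case $h=0$, where we omit the third coordinate. Then $\Omega_0$ is the triangle $a_1a_2a_3$, and its edge $[a_3,a_2]$ lies on the line

$$(1+\delta)x_1-\delta x_2=-\delta. \tag{19}$$

Because $t-1>\delta$, this line strictly separates $u-te=(1-t,0)$ from $a_1$. Furthermore,

$$(u-te-a_3)^T(a_2-a_3)=\delta(2-t+2\delta)>0,$$

$$(u-te-a_2)^T(a_2-a_3)=\delta(1-t)-(1+\delta)<0 .$$

So $\bar u$ lies inside that edge, and $q$ is a nonzero normal to (19). In particular, $e$ and $d$ are independent. By (18), $v$ is the point of (19) with first coordinate $1-\alpha$:

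$$v=\Big(1-\alpha,\ 1+\frac{(1+\delta)(1-\alpha)}{\delta}\Big).$$

The point $m=u+\gamma(v-u)$ thus has $|m_1|=|1-\gamma\alpha|<1$ and $m_2>2$. Consequently,

$$(m-a_2)^T(a-a_2)<0\quad\text{for }a=0,\ a_1,\ a_3, \tag{20}$$

since each left side is at most $|m_1|-(m_2-1)$.

The projection onto $\Omega_h$ is jointly continuous in $h$ and in the projected point. So $d$ is continuous in $(h,\beta)$, and $m$ is continuous wherever $e$ and $d$ are independent. By compactness of $[\beta_l,\beta_u]$, both the independence and (20) persist for some $h>0$ and all $\beta$ in this interval.

For this $h$, (20) gives $P_{\Omega_h}[m]=a_2$. The problem is symmetric in the first two coordinates, so the step from $a_2$ leads back to $a_1$. □

**Remark 5.1.** The second experiment of [1] uses $\theta=1.8$ and $\beta_u=0.09c/n$, which fall under (b). In [1], $\eta^*$ is also replaced by $0$ when $\|e\|^2\|d\|^2-(e^Td)^2$ is small. No fixed absolute threshold prevents the cycle, because scaling $\Omega$ and $F$ by a common factor $\kappa$ preserves the cycle and multiplies this quantity by $\kappa^4$. The method of [3], which always has $\eta=0$ and $\tau>0$, is not affected.

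## 6. Conclusion

For co-coercive variational inequalities in unrestricted dimension, we have determined the order of the best residual attainable by the scheme (2) with $N$ iterations and negative length $B$. The order $N^{-1/2}$ persists until $B$ is large compared with $\sqrt N$. After that, the order is $1/B$ until it reaches $1/N$. Negative step sizes are therefore necessary for acceleration, although those produced by the two-direction method of [1] can destroy its convergence.

The constants in Theorem 4.1 have not been optimized, and the sharp constant for $B=o(N)$ remains open. It would also be interesting to find the corresponding trade-off when the number of iterations with a negative coefficient is limited, instead of the total size of those coefficients.
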